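\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Cs}{\mathsf{C}_s}
\newcommand{\Src}{\mathsf{S}}
\newcommand{\Dst}{\mathsf{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{On the Secrecy Capacity of Arbitrary 1-2-1 Networks with Deterministic Relays: A Ratio-Preserving Embedding of Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure unicast over noiseless 1-2-1 networks of arbitrary topology. Links have unit capacity, the beam schedule is fixed in advance, only the source generates randomness, the two terminals have $M$ beams, and any $K$ edges may be eavesdropped. The secrecy capacity has a closed form when $M=1$, and for atomic networks with enough beams. We show that, when $M$ and $K$ are unrestricted, the problem contains index coding. From any unicast index coding instance we construct a network whose secrecy capacity is a known multiple of the reciprocal of the broadcast rate, up to an arbitrarily small relative error. The converse covers nonlinear codes. Hence, an algorithm of any running time that approximates the secrecy capacity within any constant factor would compute every broadcast rate to arbitrary precision. We also construct networks on which linear codes, over any finite field and of any length, lose a factor $M^{1/2-o(1)}$.
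\end{abstract}

\section{Introduction}
Millimeter wave nodes communicate through narrow steerable beams, and a link is usable only while its two ends point at each other. The \emph{1-2-1 network} of Ezzeldin et al.~\cite{ezz} keeps this constraint and discards the rest of the physical layer. With unit-capacity links and no adversary, its capacity is given by a minimum vertex cut~\cite{aga}. With an eavesdropper but no beam constraint, the secrecy capacity is given by a minimum edge cut~\cite{cai}.

Agarwal et al.~\cite{aga} combined the two constraints. They found the secrecy capacity when the terminals have $M=1$ beam, and their bounds are within a factor $M$ in general. Further classes of networks were studied in~\cite{multi} and by Milanian, Jeong and Cardone~\cite{mil}, who solved \emph{atomic} networks with enough beams. These works leave a basic question: can the secrecy capacity of an arbitrary 1-2-1 network be characterized, at least within a constant factor?

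In this work, we show that an answer would also solve index coding~\cite{birk}. This problem is equivalent, at the level of codes, to general network coding~\cite{eff}, and no computable characterization of its capacity is known~\cite{arb}. As in~\cite{aga}, we assume unit-capacity links, a fixed schedule and deterministic relays. The parameters $M$ and $K$ are part of the instance. Our contribution consists of: (1) an embedding of index coding that preserves ratios of rates; (2) a proof that any constant-factor approximation algorithm for the secrecy capacity would compute all broadcast rates; and (3) networks on which linear codes lose a factor $M^{1/2-o(1)}$. The schemes of~\cite{aga,mil} are linear, so no linear refinement of them can be approximately optimal in general.

The closest hardness results concern wired networks. Cui, Ho and Kliewer~\cite{cui} proved that the exact secrecy capacity is NP-hard to find when capacities are unequal or only some links can be eavesdropped. Chan and Grant~\cite{chan} related secure multicast to the entropy region, using several sinks and a prescribed wiretap set. Huang et al.~\cite{huang} reduced multiple-unicast feasibility to secure unicast with randomized relays. These reductions test whether one particular rate is achievable, and they do not address arbitrary constant factors. Large gaps between linear and nonlinear codes are known in index coding~\cite{lub,bla}. Our embedding carries them to one message, one destination and an eavesdropper who may choose any $K$ edges.

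The proof rests on two ideas. The first uses the \emph{atoms} of~\cite{mil}. We place many atoms in parallel and let the adversary observe all but one of the paths through them. The adversary can then read everything that enters all atoms but one, so any extra supply to that branch must be independent of the supply to the others. Thus, a single destination acts like many receivers with separate demands.

The second idea deals with \emph{correlation}. A common source may give these receivers dependent data, and index coding converses do not apply to dependent messages. Independence can be forced by saturating the source links, as in~\cite{wyd}, but this fails once the rate is a constant factor below saturation. We instead pass the data through many index coding stages along the axes of a grid. An entropy increment argument, of the kind used for regularity lemmas~\cite{tao}, then finds a stage whose inputs are nearly independent.

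\noindent{\bf Paper organization.} Section~\ref{sec:model} fixes the model and recalls known results. Section~\ref{sec:main} states our theorems and Section~\ref{sec:proof} proves them. Two lemmas on index coding are proved in the appendices.

\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$, $[0:t]=\{0,\ldots,t\}$ and $[x]^+=\max\{x,0\}$. For a family $(V_u)$, the subfamily indexed by $J$ is $V_J$, and the rest is $V_{-J}$. Logarithms are to the base of the packet alphabet size.

\section{System Model and Known Results}
\label{sec:model}
A 1-2-1 network is a directed acyclic graph with a source $\Src$ and a destination $\Dst$, which are not adjacent. All other nodes are relays. In each network use, an active edge carries one packet from a finite alphabet. A relay has at most one active incoming edge and one active outgoing edge, whereas $\Src$ and $\Dst$ each have at most $M$ active edges.

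A code of length $n$ fixes the alphabet and a public schedule of active edges for $n$ uses. The source holds a uniform message $W$ and private randomness. Each relay sends deterministic functions of the packets it has received, and $\Dst$ must recover $W$ with zero error. Let $T_e$ be the list of packets on edge $e$. A rate $R$ is achievable if, for every $\varepsilon>0$, some code has $H(W)\ge n(R-\varepsilon)$ and
\begin{equation}\label{eq:sec}
I(W;T_{\Z})\le\varepsilon\quad\text{for all edge sets $\Z$ with }|\Z|\le K.
\end{equation}
The secrecy capacity $\Cs$ is the supremum of the achievable rates. We write $\Cs(K)$ when $K$ varies.

A code is \emph{linear} over a finite field $\F$ if the alphabet is $\F$, the message and the randomness form a uniform vector over $\F$, and all nodes apply linear maps. We denote the corresponding capacity by $\Cs^{\F}$, and let $\Cs^{\rm lin}=\sup_{\F}\Cs^{\F}$.

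Let $H_e$ be the maximum number of edge-disjoint paths from $\Src$ to $\Dst$. For $K<H_e$, it follows from~\cite[Theorems~2 and~3]{aga} that
\begin{equation}\label{eq:known}
1-\frac{K}{H_e}\le\Cs^{\rm lin}\le\Cs\le M\left(1-\frac{K}{H_e}\right).
\end{equation}
An atomic network consists of parallel branches. Each branch is a set of edge-disjoint paths that share one relay, its atom. If there are $N\le M$ branches of $h$ paths each and $K=Nh-1$, then $\Cs=1/h$ by~\cite[Theorem~3]{mil}. Our construction starts from this example.

\begin{definition}
An index coding instance $\Gamma$ has $m$ users and sets $\A_j\subseteq[m]\setminus\{j\}$. There are $m$ messages from an alphabet of size $q\ge2$. An index code broadcasts a function of the messages, taking at most $q'$ values, from which each user $j$ recovers message $j$ with the help of the messages in $\A_j$. The broadcast rate $\beta=\beta(\Gamma)$ is the infimum of $\log q'/\log q$ over all index codes. The infimum over codes whose messages are vectors over $\F$ and whose broadcast is linear is $\beta_{\F}$.
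\end{definition}
We have $1\le\beta\le m$. By concatenating codes, any ratio above $\beta$ is attainable for all large $q$. Arbabjolfaei and Kim~\cite[eq.~(7)]{arb} proved that $\beta$ is multiplicative under the lexicographic product of side information graphs. Thus, the $k$th lexicographic power $\Gamma^k$, which has $m^k$ users, satisfies
\begin{equation}\label{eq:power}
\beta(\Gamma^k)=\beta(\Gamma)^k.
\end{equation}

We also use two standard facts.

\noindent{\bf Scheduling.} Consider a block code in which each relay receives at most $n$ packets and then sends at most $n$ packets, and each terminal handles at most $Mn$ packets. Split each relay into a transmitter and a receiver, and each terminal into $M$ parts that handle at most $n$ packets. The packets form a bipartite multigraph of maximum degree at most $n$. K\"onig's edge coloring theorem gives a schedule of $n$ uses. Pipelining many independent blocks restores causality with a vanishing loss in rate.

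\noindent{\bf Coset coding~\cite{oza}.} If $k\le L\le|\F|$, a maximum distance separable code gives a linear surjection $\F^L\to\F^{L-k}$ whose value at a uniform vector is independent of any $k$ coordinates. A message is encoded as a uniformly chosen preimage.

\section{Main Results}
\label{sec:main}
All results refer to the model of Section~\ref{sec:model}, with unit-capacity links, fixed schedules and deterministic relays. We begin with the embedding.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an index coding instance with $m$ users, and let $b$ and $t$ be positive integers. Define
\begin{equation}\label{eq:param}
c=b+1,\qquad N=m^t,\qquad h=N(t+1)c^2.
\end{equation}
One can construct a 1-2-1 network of size polynomial in $h$ such that, for $K=Nh-1$ and every $M\ge2Nc$,
\begin{equation}\label{eq:main}
\frac{b}{\beta}\le h\,\Cs\le\frac{b+m^2c/t}{\beta}+2.
\end{equation}
In particular, the choice $t=m^2c$ gives
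\begin{equation}\label{eq:tight}
\frac{b}{\beta}\le h\,\Cs\le\frac{b}{\beta}+3.
\end{equation}
If $t=1$, then for every finite field $\F$ it also holds that
\begin{equation}\label{eq:lin}
h\,\Cs^{\F}\le\frac{b}{\beta_{\F}}+2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p1}.
\end{IEEEproof}
Since $\beta\le m$, the relative error in~\eqref{eq:tight} is at most $3m/b$, which can be made arbitrarily small.

\begin{example}
Take $b=m$ and $t=m^2c$. If no user has side information, then $\beta=m$ and $\Cs\le4/h$. If each user knows all the other messages, then $\beta=1$ and $\Cs\ge m/h$. The two networks have the same $h$, $K$ and $M=2Nc$.
\end{example}

Since the embedding preserves ratios, even a crude estimate of $\Cs$ determines $\beta$.

\begin{theorem}\label{thm:approx}
Suppose that, for some constant $\alpha\ge1$, an algorithm returns a rational number in $[\Cs/\alpha,\Cs]$ for every 1-2-1 network and all $M$ and $K$. Then there is an algorithm that computes the broadcast rate of every index coding instance to any requested precision.
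\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p2}.
\end{IEEEproof}

\begin{remark}
We do not prove that $\Cs$ is uncomputable. Whether $\beta$ is below a given integer is undecidable~\cite[Theorem~9]{und}, but this does not exclude computing $\beta$ to any precision. Moreover, the networks in~\eqref{eq:tight} have exponential size, so Theorem~\ref{thm:approx} concerns the existence of algorithms and not their running time.
\end{remark}

The next consequence is unconditional.

\begin{theorem}\label{thm:gap}
For every $\delta>0$, there are 1-2-1 networks with arbitrarily large $M$, and with size and $K$ polynomial in $M$, for which $\Cs>0$ and
\begin{equation}
\Cs\ge M^{1/2-\delta}\,\Cs^{\rm lin}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p3}.
\end{IEEEproof}
By~\eqref{eq:known}, this loss never exceeds $M$. The capacities of these networks are below one, so the gap is multiplicative and not additive.

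The bounds in~\eqref{eq:known} also show that $M$ must be unbounded for the loss to be unbounded. Our last result shows the same for $K$. Its proof adapts the capacity truncation used in flow interdiction~\cite{burch}.

\begin{theorem}\label{thm:fwd}
In every 1-2-1 network and for all integers $K'\ge K\ge0$, linear coding at the source with forwarding at the relays achieves, against $K$ eavesdropped edges, the rate
\begin{equation}
\left(1-\frac{K}{K'+1}\right)\Cs(K').
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p4}.
\end{IEEEproof}
Thus, forwarding is within a factor $K+1$ of the capacity. It also attains at least half of $\Cs(2K)$. The obstruction in Theorem~\ref{thm:gap} therefore arises only when one insists on the optimal rate for the given $K$.

\section{Proof of Main Results}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:p1}
We first use atoms to simulate edges that cannot be eavesdropped. We then construct the network, describe a scheme, and prove the two converse bounds.

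\begin{definition}
A guarded network is a directed acyclic multigraph with terminals $\Src$ and $\Dst$ and no beam constraints. Each edge is either exposed or guarded. In a code of length $n$, each edge carries at most $n$ packets. Unless the edge leaves $\Src$, these are a function of the packets entering its tail. Condition~\eqref{eq:sec} is imposed only for sets of exposed edges.
\end{definition}
This is the restricted wiretap model of~\cite{cui} with deterministic relays. That paper protects a link by splitting it into many thin links. Here all links have unit capacity, and an atom limits their total load.

Given a guarded network $G$, let $L>K$ be at least its largest in-degree and out-degree. Define a 1-2-1 network $G_L$ as follows.
\begin{itemize}
\item Each node $v$, including the terminals, becomes $L$ relays $v^1,\ldots,v^L$. A new source feeds all copies of $\Src$, and all copies of $\Dst$ feed a new destination.
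\item Each guarded edge $e=(v,w)$ becomes an atom $a_e$, with edges $v^i\to a_e\to w^i$ for all $i\in[L]$.
\item Each exposed edge $e=(v,w)$ becomes a single edge $a_e\to a'_e$ between two new relays, with edges $v^i\to a_e$ and $a'_e\to w^i$ for all $i\in[L]$.
\end{itemize}

\begin{lemma}\label{lem:sim}
(i) For any $M$, a code for $G_L$ yields a code for $G$ with the same length and message, and no larger leakage. Linearity is preserved.

(ii) Suppose that $G$ has a code of length $n$ with alphabet $\F$, $|\F|\ge L$, message in $\F^{nR}$ and zero leakage, in which each terminal handles at most $Mn$ packets. Then $G_L$ has $\Cs\ge(1-K/L)R$.
\end{lemma}
\begin{IEEEproof}
(i) For a guarded edge $e$, let $T_e$ list the packets received by $a_e$. For an exposed edge, let it list the packets on $a_e\to a'_e$. Each list has at most $n$ entries. The relays are deterministic and the schedule is fixed. Hence, the lists entering a node $v\ne\Src$ determine everything received by its copies, and therefore the lists leaving $v$. The lists entering $\Dst$ determine $W$. Finally, any $K$ exposed edges of $G$ correspond to $K$ edges of $G_L$.

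(ii) Use coset coding, coordinate by coordinate, to turn $W\in\F^{(L-K)nR}$ into $W_1,\ldots,W_L\in\F^{nR}$. Send $W_i$ with the given code and fresh randomness, using the $i$th copies of the nodes. Each relay receives at most $Ln$ packets and sends at most $Ln$ packets, and each terminal handles at most $MLn$. Thus, $Ln$ uses per block suffice.

Every edge not of the form $a_e\to a'_e$ carries data from only one run. Hence, the adversary learns at most the whole of the runs in some set $J$ with $|J|\le K$, and $K$ exposed edges in each other run. By zero leakage, the law of this view given $W_1,\ldots,W_L$ depends only on $W_J$, which is independent of $W$.
\end{IEEEproof}

\noindent{\bf Construction.} A \emph{link of capacity $k$} is a set of $k$ parallel guarded edges. Links have capacity $c$ unless stated otherwise. We call the $N$ elements $u\in[m]^t$ \emph{tracks}. A \emph{line in direction $d$} is a set of $m$ tracks that differ only in coordinate $d$. The guarded network $G$ has four parts.
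\begin{itemize}
\item \emph{Bundles.} For each track $u$ and each $d\in[0:t]$, there are $c$ exposed edges from a node $x_u^d$ to a node $y_u^d$, where $x_u^0=\Src$.
\item \emph{Stages.} For each $d\in[t]$ and each line $\Lambda$ in direction $d$, there is a link $f_\Lambda^d\to\bar f_\Lambda^d$ of capacity $b$. For $u\in\Lambda$, there are links $y_u^{d-1}\to f_\Lambda^d$ and $\bar f_\Lambda^d\to x_u^d$. For $u,u'\in\Lambda$ with $u'_d\in\A_{u_d}$, there is a link $y_{u'}^{d-1}\to x_u^d$.
\item \emph{Feeder.} There is a link $\Src\to g$ of capacity one, and a link $g\to x_u^d$ for all $u$ and all $d\in[t]$.
\item \emph{Branches.} For each track $u$, there is a link $v_u\to w_u$ of capacity one. The node $v_u$ receives a link from each $y_u^d$, $d\in[0:t]$, and $h-(t+1)c$ exposed edges from $\Src$. The node $w_u$ receives a further link from $y_u^t$, and has $h$ exposed edges to $\Dst$.
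\end{itemize}
Let $\In_u$ consist of the bundle edges of track $u$ and the exposed edges entering $v_u$. Let $\Out_u$ consist of the edges leaving $w_u$. These $2N$ sets have $h$ edges each, and they partition the exposed edges. Branch $u$ is thus an atom with $h$ inputs and $h$ outputs, together with a bypass $y_u^t\to w_u$.

The network of Theorem~\ref{thm:main} is $G_L$, where $L$ is the maximum of $cK$ and the largest degree of $G$. Its size is polynomial in $h$.

\medskip
\noindent{\bf Achievability.} Fix a rational $r$ with $0<r<b/\beta$, and let $R=(1+r)/h$. Then $r<b$, and
\begin{equation}\label{eq:small}
R\le\frac ch=\frac1{N(t+1)c}.
\end{equation}
Choose $n$ such that $n/h$ and $nr/(ch)$ are integers. Then choose a sufficiently large finite field $\F$. Since $b/r>\beta$, there is an index code for $\Gamma$, possibly nonlinear, with messages in $\F^{nr}$ and broadcast in $\F^{nb}$.

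\noindent{\bf 1) Source vector.} The source vector $\omega$ consists of a \emph{payload} $\xi_u\in\F^{nr}$ for each track $u$, and a \emph{token} in $\F^{nR}$ for each edge of each $\In_u$. We arrange $\xi_u$ as a $c\times h$ array of equal pieces.

\noindent{\bf 2) Transmission.} Each edge of $\In_u$ carries its token. The $i$th edge of each bundle of track $u$ also carries the $i$th row of $\xi_u$. These fit because $r/c+R\le b/c+1/c=1$. The tokens of the bundles with $d\ge1$ travel through $g$, which is possible because $NtcR\le1$ by~\eqref{eq:small}. In stage $d$, the node $f_\Lambda^d$ applies the index code to the payloads of $\Lambda$, and $x_u^d$ decodes $\xi_u$ as user $u_d$.

The node $v_u$ collects its $h$ tokens and multiplies them by an $n\times hnR$ Cauchy matrix, in which any $k$ columns have rank $\min\{n,k\}$. It sends the result $\zeta_u\in\F^n$ to $w_u$, which also receives $\xi_u$ over the bypass. The node $w_u$ cuts $\zeta_u$ into $h$ equal pieces. On the $k$th edge of $\Out_u$, it sends the $k$th piece of $\zeta_u$ and the $k$th column of $\xi_u$.

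The index code makes no errors. Hence, all exposed edges carry linear functions of $\omega$. In particular, the observation $Y(\omega)$ of $\Dst$ is linear.

\noindent{\bf 3) Encoding.} For a set $\Z$ of at most $K$ exposed edges, define $\mathcal{Y}_{\Z}=\{Y(\omega):T_{\Z}(\omega)=0\}$. We claim that
\begin{equation}\label{eq:dim}
\dim\mathcal{Y}_{\Z}\ge nR.
\end{equation}
Since $K=Nh-1$, there is a track $u$ such that $\Z$ has at most $h-1$ edges in $\In_u\cup\Out_u$. Let $j=|\Z\cap\In_u|\le h-1$. Enlarging $\Z$ can only shrink $\mathcal{Y}_{\Z}$, so we may assume that exactly $j+1$ edges of $\Out_u$ are unobserved. Set the payloads and tokens of all other tracks to zero. Their exposed edges then carry zero.

At least $[c-j]^+$ rows of $\xi_u$ are unobserved in all bundles, and $j+1$ columns are unobserved. The pieces where these rows and columns meet can be chosen freely. They contribute a dimension of at least
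\begin{equation}\label{eq:pay}
[c-j]^+(j+1)\frac{nr}{ch}.
\end{equation}
Next, set the $j$ observed tokens to zero. The other tokens make $\zeta_u$ range over a space of dimension $\min\{n,(h-j)nR\}$. The observed edges of $\Out_u$ impose $(h-j-1)n/h$ linear conditions on $\zeta_u$. Since $R\ge1/h$, the remaining dimension is at least
\begin{equation}\label{eq:tok}
\min\{(j+1)n/h,\ nR\}.
\end{equation}
The two contributions occupy different coordinates of $Y$, so they add. If $j\le c-1$, then $(c-j)(j+1)\ge c$, and their sum is at least $nr/h+n/h=nR$. If $j\ge c$, then $j+1\ge1+r$, and~\eqref{eq:tok} alone equals $nR$. This proves~\eqref{eq:dim}.

We now choose a linear map $\phi$ into $\F^{nR}$ that is surjective on every $\mathcal{Y}_{\Z}$. By~\eqref{eq:dim}, it suffices that, for each $\Z$, one nonzero polynomial of degree $nR$ in the entries of $\phi$ does not vanish. The degree of the product of these polynomials does not depend on $\F$, so $\phi$ exists when $\F$ is large. Given $W\in\F^{nR}$, the source draws $\omega$ uniformly subject to $\phi(Y(\omega))=W$. This is the source precoding of~\cite{cai,cui}.

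\noindent{\bf 4) Decoding.} The destination outputs $\phi(Y)$.

\noindent{\bf Security.} The vector $\omega$ is uniform, and $\phi\circ Y$ is surjective on the kernel of $T_{\Z}$. Hence, $W$ is uniform given $T_{\Z}$.

The source sends $N(1+2r)n\le2Ncn$ packets, and the destination receives fewer. By Lemma~\ref{lem:sim}(ii) and $L\ge cK$,
\[
h\,\Cs\ge(1-1/c)(1+r)\ge r.
\]
Letting $r\to b/\beta$ proves the lower bound in~\eqref{eq:main}.

\medskip
\noindent{\bf Converse.} By Lemma~\ref{lem:sim}(i), it suffices to consider a code for $G$. Let $X_u^d$ be the packets on the $d$th bundle of track $u$, and let $X^d=(X_u^d)_u$ and $V_u=(X_u^0,\ldots,X_u^t)$. Let $Q$ be the packets on $\Src\to g$. Note that $X^d$ is a function of $(X^{d-1},Q)$.

Fix a track $u$. For $e\in\Out_u$, consider the set of $K$ edges
\[
\Z_e=(\Out_u\setminus\{e\})\cup\bigcup_{u'\ne u}\In_{u'}.
\]
Since $T_{\In_{u'}}$ determines $T_{\Out_{u'}}$, the pair $(T_{\Z_e},T_e)$ determines $W$. We obtain
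\begin{align}
h\,(H(W)-\varepsilon)
&\stackrel{\rm(a)}{\le}\sum_{e\in\Out_u}H(T_e\mid T_{\Z_e})\nonumber\\
&\stackrel{\rm(b)}{\le}H(T_{\Out_u}\mid V_{-u})\nonumber\\
&\stackrel{\rm(c)}{\le}n+H(X_u^t\mid V_{-u})\nonumber\\
&\stackrel{\rm(d)}{\le}2n+H(X_u^t\mid V_{-u},Q).\nonumber
\end{align}
Here, (a) uses~\eqref{eq:sec}; (b) uses the chain rule and the fact that $T_{\Z_e}$ includes $V_{-u}$ and the other edges of $\Out_u$; (c) holds because $v_u\to w_u$ has capacity one; and (d) uses $H(Q)\le n$. Therefore,
\begin{equation}\label{eq:rho}
h\,(H(W)-\varepsilon)\le2n+\rho,
\end{equation}
where $\rho=\min_uH(X_u^t\mid V_{-u},Q)$. Since $(X_u^d,V_{-u},Q)$ determines $X^d$ and hence $X_u^t$, we also have
\begin{equation}\label{eq:all}
H(X_u^d\mid V_{-u},Q)\ge\rho\quad\text{for all $u$ and }d\in[0:t].
\end{equation}
To bound $\rho$, we need an index coding converse that allows dependent messages.

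\begin{lemma}\label{lem:dep}
Let $U=(U_1,\ldots,U_m)$, $B$ and $\Theta$ be finite random variables. For each $j$, let $P_j$ be a function of $U_j$ that is also a function of $(B,U_{\A_j},\Theta)$. Then
\[
\beta\min_jH(P_j\mid\Theta)\le\sum_{j=1}^mH(U_j\mid\Theta)-H(U\mid B,\Theta).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dep}.
\end{IEEEproof}

For a set $J$ of tracks, let $\psi(J)=H(V_J\mid V_{-J},Q)$. A \emph{$d$-block} is a set of $m^d$ tracks obtained by fixing the last $t-d$ coordinates. Let $\Psi_d$ be the sum of $\psi$ over all $d$-blocks. Then $\Psi_0\ge0$ and
\[
\Psi_t=H(X^0,\ldots,X^t\mid Q)\le H(X^0)\le Ncn.
\]
Hence, $\Psi_d-\Psi_{d-1}\le Ncn/t$ for some $d\in[t]$. Each of the $N/m^d$ $d$-blocks $J$ splits, according to coordinate $d$, into $(d-1)$-blocks $J_1,\ldots,J_m$ of size $s=m^{d-1}$. By averaging, one of them satisfies
\begin{equation}\label{eq:Delta}
\Delta:=\psi(J)-\sum_{j=1}^m\psi(J_j)\le\frac{mscn}{t}.
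\end{equation}
For this block, define
\[
\Theta=(V_{-J},Q),\qquad U_j=V_{J_j},\qquad P_j=X^d_{J_j}.
\]
Let $B$ be the packets on the links $f_\Lambda^d\to\bar f_\Lambda^d$ of the $s$ lines in direction $d$ inside $J$, so that $H(B)\le sbn$. By the construction of stage $d$, the hypothesis of Lemma~\ref{lem:dep} holds. Moreover, \eqref{eq:all} and the chain rule give $H(P_j\mid\Theta)\ge s\rho$.

We have $\psi(J)=H(U\mid\Theta)$ and $\psi(J_i)=H(U_i\mid U_{-i},\Theta)$. The chain rule, starting from $U_j$, gives
\[
\psi(J)\ge H(U_j\mid\Theta)+\sum_{i\ne j}\psi(J_i).
\]
It follows that $\psi(J_j)\le H(U_j\mid\Theta)\le\psi(J_j)+\Delta$. In particular, $\Delta\ge0$, and summing over $j$ yields
\[
\sum_{j=1}^mH(U_j\mid\Theta)\le H(U\mid\Theta)+m\Delta.
\]
Lemma~\ref{lem:dep} and~\eqref{eq:Delta} now imply
\[
\beta s\rho\le I(U;B\mid\Theta)+m\Delta\le sn\,(b+m^2c/t).
\]
Substituting into~\eqref{eq:rho}, dividing by $n$ and letting $\varepsilon\to0$ proves the upper bound in~\eqref{eq:main}. Since $\beta\ge1$, \eqref{eq:tight} follows.

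\medskip
\noindent{\bf Converse for linear codes.} Let $t=1$, so that the tracks are the users, and let the code be linear over $\F$. All packets are linear functions of a uniform vector $\omega$, and $\rho$ is an integer. We show that $\beta_{\F}\,\rho\le bn$, and may assume $\rho>0$.

The entropy $H(X_j^1\mid V_{-j},Q)$ is the rank of $X_j^1$ on the kernel of $(V_{-j},Q)$. Hence, this kernel contains a subspace $\Omega_j$ of dimension $\rho$ on which $X_j^1$ is injective. Regard $\omega_j\in\Omega_j$ as message $j$, and put $\omega=\sum_j\omega_j$. Then $Q(\omega)=0$ and $V_j(\omega)=V_j(\omega_j)$ for all $j$.

Broadcast the at most $bn$ packets that the code places on the link of capacity $b$ of the single stage. User $j$ computes $X_i^0(\omega)=X_i^0(\omega_i)$ for $i\in\A_j$. It then knows all inputs of $x_j^1$, so it obtains $X_j^1(\omega)=X_j^1(\omega_j)$ and recovers $\omega_j$. This is a linear index code, so $\beta_{\F}\,\rho\le bn$. Together with~\eqref{eq:rho}, this gives~\eqref{eq:lin} and completes the proof of Theorem~\ref{thm:main}.

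\subsection{Proof of Theorem~\ref{thm:approx}}
\label{sec:p2}
Let $\Gamma$ have $m$ users and broadcast rate $\beta$. Apply~\eqref{eq:tight} to $\Gamma^k$ with $b=m^k$. By~\eqref{eq:power} and $b/\beta^k\ge1$, the resulting network satisfies
\[
b/\beta^k\le h\,\Cs\le4b/\beta^k.
\]
If the assumed algorithm returns $\widehat{\mathsf{C}}$ on this network, then
\[
4^{-1/k}\beta\le\left(\frac{b}{h\,\widehat{\mathsf{C}}}\right)^{1/k}\le\alpha^{1/k}\beta.
\]
Since $\beta\le m$, a value of $k$ that gives the requested precision can be computed in advance.

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{sec:p3}
We use the following form of the construction of Lubetzky and Stav~\cite{lub}. We include a proof because we need it for vector codes and for all fields at once.

\begin{lemma}\label{lem:ls}
For every $\eta>0$, there are instances with arbitrarily large $m$ such that $\beta\le m^\eta$, whereas $\beta_{\F}\ge m^{1-\eta}$ for every finite field $\F$.
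\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ls}.
\end{IEEEproof}
Take $0<\eta<\delta$, and apply Theorem~\ref{thm:main} to such an instance with $t=1$, $b=m$ and $M=2m(m+1)$. The size of the network and $K$ are polynomial in $m$. From~\eqref{eq:main} and~\eqref{eq:lin},
\[
h\,\Cs\ge m^{1-\eta},\qquad h\,\Cs^{\rm lin}\le m^\eta+2\le3m^\eta.
\]
The theorem follows because $m^{1-2\eta}/3\ge M^{1/2-\delta}$ for large $m$.

\subsection{Proof of Theorem~\ref{thm:fwd}}
\label{sec:p4}
We may assume $\Cs(K')>0$. Fix a rational $r$ with $0<r<\Cs(K')$, so that $r\le M$. Give each relay capacity one and each edge capacity $\tau=r/(K'+1)$.

Consider $a$ relays and $k$ edges whose removal separates $\Src$ from $\Dst$. If $k\ge K'+1$, then $k\tau\ge r$. If $k\le K'$, then an adversary with $K'$ edges can observe all $k$ of them. Their packets, together with the at most $an$ packets received by the $a$ relays, determine $W$. Hence, $a\ge\Cs(K')>r$. In both cases, $a+k\tau\ge r$.

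By the max-flow min-cut theorem, there is a rational flow of value $r$. For a suitable $n$, it routes $nr$ packets in $n$ uses, with at most $n\tau$ packets on each edge. Any $K$ edges reveal at most $Kn\tau$ packets, so coset coding achieves the rate $r-K\tau$. Letting $r\to\Cs(K')$ proves Theorem~\ref{thm:fwd}.

\appendices

\section{Proof of Lemma~\ref{lem:dep}}
\label{app:dep}
Call a nonempty set $\mathcal{C}\subseteq\mathbb{Z}_q^m$ \emph{decodable} if, within $\mathcal{C}$, each coordinate $j$ is determined by the coordinates in $\A_j$. We first show, by the covering argument of~\cite{alon}, that
\begin{equation}\label{eq:cover}
|\mathcal{C}|\le q^{m-\beta}.
\end{equation}
This is trivial for $q=1$. For $q\ge2$, every translate of $\mathcal{C}^k$ in $(\mathbb{Z}_q^k)^m$ is decodable. By a union bound,
\[
\left\lceil(q^m/|\mathcal{C}|)^k(1+km\ln q)\right\rceil
\]
independent uniform translates cover the whole space with positive probability. Broadcasting the index of a translate that contains the message tuple is an index code. Letting $k\to\infty$ proves~\eqref{eq:cover}.

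Now take a sequence of $k$ outcomes of $(U,B,\Theta)$, all of positive probability, whose empirical law tends to the true law as $k\to\infty$. Write its components as $\mathbf{u}_1,\ldots,\mathbf{u}_m,\mathbf{b},\boldsymbol{\theta}$. Let $\mathcal{U}_j$ be the orbit of $\mathbf{u}_j$ under the permutations of positions that fix $\boldsymbol{\theta}$. Let $\mathcal{P}_j$ be its image under the symbolwise map $U_j\mapsto P_j$. This map commutes with permutations, so its fibers in $\mathcal{U}_j$ have equal size. Finally, let $\mathcal{T}\subseteq\prod_j\mathcal{U}_j$ be the orbit of $(\mathbf{u}_1,\ldots,\mathbf{u}_m)$ under the permutations that fix both $\mathbf{b}$ and $\boldsymbol{\theta}$. These sets are conditional type classes, and hence
\begin{align*}
\log|\mathcal{U}_j|&=kH(U_j\mid\Theta)+o(k),\\
\log|\mathcal{P}_j|&=kH(P_j\mid\Theta)+o(k),\\
\log|\mathcal{T}|&=kH(U\mid B,\Theta)+o(k).
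\end{align*}

Let $q=\min_j|\mathcal{P}_j|$. Independently for each $j$, choose $q$ distinct fibers uniformly, and one uniform element from each. Call the resulting set $\mathcal{R}_j$. Each element of $\mathcal{U}_j$ belongs to $\mathcal{R}_j$ with probability $q/|\mathcal{U}_j|$. Hence, for some choice, $\mathcal{C}=\mathcal{T}\cap\prod_j\mathcal{R}_j$ satisfies
\[
|\mathcal{C}|\ge\frac{q^m|\mathcal{T}|}{\prod_j|\mathcal{U}_j|}.
\]
Within $\mathcal{T}$, the coordinates in $\A_j$ determine the fiber of coordinate $j$, because $\mathbf{b}$ and $\boldsymbol{\theta}$ are fixed. Within $\mathcal{R}_j$, the fiber determines the element. Thus, $\mathcal{C}$ is decodable once each $\mathcal{R}_j$ is identified with $\mathbb{Z}_q$. By~\eqref{eq:cover}, $q^\beta\le\prod_j|\mathcal{U}_j|/|\mathcal{T}|$. Taking logarithms, dividing by $k$ and letting $k\to\infty$ proves the lemma.

\section{Proof of Lemma~\ref{lem:ls}}
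\label{app:ls}
Let $p$ be a prime, and fix a power $P>1$ of $p$ with $P/(P^2-1)<\eta$. We use the set systems of Frankl and Wilson~\cite{fw}. The users of $\Gamma_p$ are the subsets of $[z]$ of size $P^2-1$. A user $J$ knows the message of $J'\ne J$ if $|J\cap J'|\equiv-1\pmod P$. There are $m_p=\binom{z}{P^2-1}$ users, and $z^P=o(m_p^\eta)$ as $z\to\infty$.

Over any field, the matrix with entries $\binom{|J\cap J'|}{i}$ has rank at most $\binom zi$, since it is a sum of one matrix of rank at most one for each $i$-subset of $[z]$.

\noindent{\bf Characteristic $p$.} By Lucas' theorem, $\binom{x}{P-1}$ equals $1$ modulo $p$ if $x\equiv-1\pmod P$, and $0$ otherwise. Thus, over $\F_p$, row $J$ of the matrix with $i=P-1$ involves message $J$, with coefficient one, and otherwise only messages known to user $J$. Broadcasting the combinations given by a basis of the row space shows that $\beta(\Gamma_p)\le z^P$.

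\noindent{\bf Other characteristics.} Consider the polynomial
\[
\pi(x)=\binom{(x+1)/P-1}{P-1}
\]
of degree $P-1$. It vanishes at $x=iP-1$ for $i\in[P-1]$, and $\pi(P^2-1)=1$. For each prime $\ell\ne p$, binomial polynomials map $\ell$-adic integers to $\ell$-adic integers. Hence, the values of $\pi$ at integers lie in $\mathbb{Z}[1/p]$. Taking finite differences gives $\pi(x)=\sum_{i<P}\pi_i\binom xi$ with $\pi_i\in\mathbb{Z}[1/p]$.

Let $\F$ have characteristic different from $p$. The matrix $E$ with entries $\pi(|J\cap J'|)$ is then defined over $\F$, and its rank is at most $\sum_{i<P}\binom zi\le z^P$. It has unit diagonal, and $E_{JJ'}=0$ whenever $J$ knows $J'$.

Take a linear index code with messages in $\F^\rho$ and broadcast in $\F^\lambda$. Each decoder may be taken linear. Stacking the parts of the decoders that act on the broadcast, composed with the encoder, gives a block matrix $E'$ of rank at most $\lambda$. Its diagonal blocks are $\rho\times\rho$ identities, and an off-diagonal block $E'_{JJ'}$ is zero unless $J$ knows $J'$. The blocks $E_{JJ'}E'_{JJ'}$ therefore form the identity matrix of order $m_p\rho$. This is a submatrix of $E\otimes E'$, so $m_p\rho\le z^P\lambda$. Hence, $\beta_{\F}(\Gamma_p)\ge m_p/z^P$.

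\noindent{\bf All fields.} Let $\Gamma$ be the disjoint union of $\Gamma_2$ and $\Gamma_3$, with $m=m_2+m_3$ users. Let the two values of $z$ grow so that $m_2/m_3\to1$. This is possible because the ratio of consecutive values of $m_p$ tends to one. Sending the two broadcasts one after the other gives $\beta\le\beta(\Gamma_2)+\beta(\Gamma_3)=o(m^\eta)$.

For any finite field $\F$, choose $p\in\{2,3\}$ different from its characteristic. Setting the messages of the other part to zero shows that $\beta_{\F}\ge\beta_{\F}(\Gamma_p)\ge m_p/z^P$. This is at least $m^{1-\eta}$ for large $m$, uniformly in $\F$, which proves the lemma.

\end{document}
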